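# Long-Time Learning Dynamics in Linear VAE: Exponential Horizons, Global Convergence, and Escape from Random Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether a variational autoencoder (VAE) ends up collapsed, entangled or disentangled depends on the long-time behavior of training. For a linear VAE in dimension $N$, Ichikawa and Hukushima described $O(N)$ steps of one-pass stochastic gradient descent (SGD) by ordinary differential equations (ODEs). This paper extends that description to $e^{cN}$ steps with the same error $O(N^{-1/2})$, up to rotations among equally strong generative factors. Both orders are optimal. The result covers any numbers of factors and latent variables, almost every initial macroscopic state, and all learning rates and weight decays below a constant independent of $N$. Random initialization belongs to the exceptional set and is treated separately. Outside a finite set of KL weights, SGD started from any nondegenerate state reaches a disentangled, nearly optimal steady state within $O(N\log N)$ steps. From a random start, this many steps are necessary.

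## 1 INTRODUCTION

VAEs (Kingma and Welling, 2013) learn a generative model together with a latent representation of the data. In the $\beta$-VAE (Higgins et al., 2017), a weight $\beta$ on the Kullback–Leibler (KL) term shapes this representation. If the weight is too large, latent variables stop carrying information. The linear VAE is a simple model that exhibits this effect, and its global optima are known (Lucas et al., 2019; Wang and Ziyin, 2022).

Less is known about whether training finds these optima and stays there. The main theorem of Ichikawa and Hukushima (2024, Theorem 4.2) compares the order parameters of SGD with an ODE for $NT$ steps, with error $C(T)/\sqrt N$. Their long-time conclusions rest on a local stability analysis for one generative factor, at most two latent variables and a vanishing learning rate. A bounded horizon does not transfer these conclusions to SGD at later times. Moreover, the ODE never learns the signal from a random initialization.

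There are three obstacles to a long-time theory. At a fixed learning rate the ODE is no longer the gradient flow of the loss. The saddle points need not be isolated. The SGD noise vanishes on collapsed latent variables, so it does not excite all directions. This paper overcomes these obstacles.

**Contributions.** For arbitrary numbers of factors and latent variables, and a small fixed learning rate, we prove the following.

- From almost every initial state, the ODE converges to a nearly optimal steady state, and SGD follows it with error $O(N^{-1/2})$ for $e^{cN}$ steps (Theorem 4.2).
- From every nondegenerate initial state, SGD reaches the steady states in $O(N\log N)$ steps. This order is sharp for random initialization (Theorem 4.3).
- The steady states are exactly disentangled and have an explicit number of exactly collapsed variables (Theorem 5.2).
- Neither the error rate nor the exponential order of the horizon can be improved (Theorem 5.3).

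### 1.1 Preliminaries

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\mathbb E_k$ for expectation given the first $k$ steps. Positive constants $C,c$ never depend on $N$ or $k$, and $N$ is assumed large. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-a})$ for every $a$. A scalar added to a matrix means that multiple of the identity.

## 2 BACKGROUND

### 2.1 Variational Autoencoders

Given an encoder $q(\mathbf z|\mathbf x)$, a decoder $p(\mathbf x|\mathbf z)$ and a prior $p(\mathbf z)$, the $\beta$-VAE loss of a sample is
$$\mathbb E_{q}[-\log p(\mathbf x|\mathbf z)]+\beta D_{\rm KL}[q(\mathbf z|\mathbf x)\,\|\,p(\mathbf z)].$$

### 2.2 Posterior Collapse and Disentanglement

A latent variable is *collapsed* if its encoder distribution equals its prior for every input. Following Ichikawa and Hukushima (2024), we call a linear encoder *disentangled* if its weight vectors are mutually orthogonal.

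## 3 SETTING

**Generative Model for Data.** Samples have law $\mathcal N(0,\Sigma)$ on $\mathbb R^N$, where
$$\Sigma=\eta I_N+U\operatorname{diag}(\rho_1,\dots,\rho_{M^*})U^\top,\qquad U^\top U=I_{M^*},$$
with $\eta>0$ and $\rho_1\ge\dots\ge\rho_{M^*}>0$. Equal $\rho_j$ give the model of Ichikawa and Hukushima, with $W^*=\sqrt N U$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\Sigma$, and put $\Lambda=\operatorname{diag}(\sigma_1,\dots,\sigma_{M^*})$. The *bulk* is the orthogonal complement of the columns of $U$.

**Linear VAE Model.** The prior is $\mathcal N(0,I_M)$, the decoder is $\mathcal N(A\mathbf z,I_N)$, and the encoder is $\mathcal N(B^\top\mathbf x,D)$ with $D$ diagonal. In the earlier notation, $A=W/\sqrt N$ and $B=V/\sqrt N$. Put $\Theta=[A,B]$, $X=(\Theta,D)$ and $Q=A^\top A$. With weight decay $\lambda\ge0$, the loss is, up to a constant,
$$l(X;\mathbf x)=\tfrac12|\mathbf x-AB^\top\mathbf x|^2+\tfrac12\operatorname{tr}QD+\tfrac\beta2\big(|B^\top\mathbf x|^2+\operatorname{tr}D-\log\det D\big)+\tfrac\lambda2|\Theta|^2 .$$

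**Training Algorithm.** With a common learning rate $\tau>0$, their one-pass SGD reads
$$X^{k+1}=X^k-h\nabla l(X^k;\mathbf x^k),\qquad h=\tau/N .$$
The formula for the gradient is used even if an entry of $D$ becomes negative. There is no projection or added noise. We measure time by $t=hk$.

## 4 MACROSCOPIC DYNAMICS OF VAE

**Definition 4.1.** Let $S=U^\top\Theta$, $Y=\Theta-US$ and $G=Y^\top Y$. The *macroscopic state* is $\mathcal M=(S,G,D)$. The state space is $\mathcal X=\{G\succeq0,\ D\succ0\}$, and $n_*$ is its dimension.

These variables are equivalent to the order parameters of Ichikawa and Hukushima, through
$$S^\top=\begin{pmatrix}m\\ d\end{pmatrix},\qquad G+S^\top S=\begin{pmatrix}Q&R\\R^\top&E\end{pmatrix}.$$
Let $\Xi=S^\top\Lambda S+\eta G$, and let $Z=B^\top\Sigma B$ be its lower right block. Define
$$\Gamma=\begin{pmatrix}0&-I\\-I&Q+\beta\end{pmatrix},\qquad \bar K=\begin{pmatrix}Z+D&0\\0&0\end{pmatrix},\qquad H=\eta\Gamma+\bar K .$$
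The limiting ODE $\dot{\mathcal M}=F(\mathcal M)$ is
$$\begin{aligned}\dot S&=-\Lambda S\Gamma-S\bar K-\lambda S,\\ \dot G&=-HG-GH-2\lambda G+\tau\eta\,\Gamma\Xi\Gamma,\\ \dot D_m&=-\tfrac12(Q_{mm}+\beta-\beta/D_m).\end{aligned}\tag{1}$$
Write $\varphi_t$ for its flow. At $\tau=\lambda=0$ we write $F_0$ and $\varphi^0_t$. This case is the image of the gradient flow of the population loss
$$L=-\operatorname{tr}A^\top\Sigma B+\tfrac12\operatorname{tr}(Q+\beta)Z+\tfrac12\operatorname{tr}QD+\tfrac\beta2(\operatorname{tr}D-\log\det D),$$
which depends only on $\mathcal M$. Its sublevel sets in $\mathcal X$ are compact, because $-\operatorname{tr}A^\top\Sigma B+\frac12\operatorname{tr}QZ\ge-M\sigma_1/2$. It has finitely many critical values by Theorem 5.1.

The data do not distinguish rotations among equally strong factors. Let $\mathcal O$ be the identity component of the group of orthogonal matrices commuting with $\Lambda$. It acts by $O(S,G,D)=(OS,G,D)$ and commutes with the flow. We measure errors by
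$$\mathsf d(x,x')=\min\Big\{1,\ \min_{O\in\mathcal O}|x-Ox'|\Big\}.$$
If the $\rho_j$ are distinct, in particular if $M^*=1$, then $\mathcal O$ is trivial. Theorem 5.3 shows that a truncation is necessary.

We make three assumptions.

- **(A.1)** The samples are i.i.d. and independent of $X^0$.
- **(A.2)** $\beta>0$ and $\beta\notin\{\sigma_1,\dots,\sigma_M\}$.
- **(A.3)** $\mathcal K=\{L\le L_0\}\subset\mathcal X$, where $L_0$ is any number above all critical values, and $\epsilon:=\tau+\lambda\le\epsilon_0$. Here $\epsilon_0>0$ is a sufficiently small constant depending only on $M,M^*,(\rho_j),\eta,\beta,L_0$.

**Theorem 4.2.** *Assume (A.1)–(A.3). There is a set $\mathcal A$ of fixed points of (1), consisting of finitely many $\mathcal O$-orbits within $O(\epsilon)$ of the global minimizers of $L$. There is also a relatively open set $\mathcal K_0\subset\mathcal K$ of full Lebesgue measure, such that each $\bar{\mathcal M}\in\mathcal K_0$ admits constants $C,c$ with the following properties.*

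1. *For all $t\ge0$, $\mathsf d(\varphi_t\bar{\mathcal M},\mathcal A)\le Ce^{-ct}$.*
2. *For all $k\le e^{cN}$ and $u\in[0,1]$,*
$$\mathbb P\Big(\mathsf d(\mathcal M^k,\varphi_{hk}\bar{\mathcal M})>C|\mathcal M^0-\bar{\mathcal M}|+u\Big)\le Ce^{-cNu^2}.$$

*In particular, if $\mathbb E|\mathcal M^0-\bar{\mathcal M}|=O(N^{-1/2})$, then*
$$\max_{0\le k\le e^{cN}}\mathbb E\,\mathsf d(\mathcal M^k,\varphi_{hk}\bar{\mathcal M})\le \frac{C}{\sqrt N}.$$

Gaussian initialization gives $S^0\to0$, and the set $\{S=0\}$ is invariant under (1). The next theorem covers this case. It excludes the finite set
$$\mathcal B=\Big\{\frac1n\sum_{i=1}^n\sqrt{\eta\,\sigma_{j_i}}\ :\ 1\le n\le M,\ \ j_1,\dots,j_n\le M^*+1\Big\}.$$

**Theorem 4.3.** *Assume (A.1)–(A.3) and $\beta\notin\mathcal B$. There are constants $C_*,c_*>0$, independent of $\tau$ and $\lambda$, such that the following holds uniformly over all $X^0$ with $\mathcal M^0\in\mathcal K$ and $G^0\succeq N^{-1}I$. For $u\in[0,1]$,*
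$$\mathbb P\big(\mathsf d(\mathcal M^k,\mathcal A)>u\big)\le Ce^{-cNu^2}+N^{-1}\qquad\text{whenever}\quad C_*\tau^{-1}N\log N\le k\le e^{cN}.$$
*Conversely, if $\beta<\sigma_1$ and $|S^0|\le N^{-1/3}$, then w.o.p. $\mathsf d(\mathcal M^k,\mathcal A)\ge c$ for all $k\le c_*\tau^{-1}N\log N$.*

If $W^0,V^0$ have i.i.d. centered Gaussian entries of fixed variance, $D^0\succ0$ is fixed and $L_0$ is large enough, all these conditions on $X^0$ hold w.o.p. Since SGD then leaves $\{S=0\}$ for $\beta<\sigma_1$ while the ODE does not, the exceptional set in Theorem 4.2 cannot be removed.

The proofs proceed as follows. The loss allows only boundedly many visits to saddles. During a visit, the state moves slowly while the flow expands volume in its non-contracting directions. The trapped states therefore have exponentially small volume. To apply this to SGD, we show that $G$ degenerates at most exponentially fast, so that the law of $\mathcal M^k$ cannot concentrate on very small sets. Full proofs are in Supplementary Materials B and C.

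## 5 RESULTS

### 5.1 Stability of Fixed Points

Let $\mathrm{Crit}$ be the zero set of $F_0$ in $\mathcal X$. For $z\in\mathrm{Crit}$, let $J_z$ be the Jacobian of $F_0$ and $H_z$ the value of $H$. The following theorem is proved in Supplementary Materials D, independently of the others.

**Theorem 5.1.** *Under (A.2), $\mathrm{Crit}$ is a disjoint union of finitely many compact classes, and every $J_z$ has real spectrum. Moreover:*

*(a) The value of $L$, the spectra of $G$ and $H$, and the number of negative eigenvalues of $J_z$ are constant on each class.*

*(b) On a class that does not minimize $L$, called a saddle class, every $J_z$ has a positive eigenvalue.*

*(c) The set $\mathcal A_0$ of minimizers is a finite union of $\mathcal O$-orbits. For $z\in\mathcal A_0$, the nonzero eigenvalues of $J_z$ are negative. Its kernel and generalized kernel both equal the tangent space of $\mathcal Oz$.*

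*(d) Suppose $\beta\notin\mathcal B$ and $H_z\succeq0$. Then every generalized eigenvector $(\dot S,\dot G,\dot D)$ of $J_z$ with nonnegative eigenvalue satisfies $w^\top\dot Gw=0$ for all $w\in\ker G$.*

### 5.2 Steady State

**Theorem 5.2.** *At every point of $\mathcal A$, the matrices $Q,R,E$ are diagonal. After relabeling the latent variables, the following holds for $i\le M$.*

- *If $\sigma_i>\beta$, then $Q_{ii}=\sigma_i-\beta+O(\epsilon)$ and $D_i=\beta/\sigma_i+O(\epsilon)$.*
- *If $\sigma_i<\beta$, then $Q_{ii}=E_{ii}=0$ and $D_i=1$.*

Thus SGD collapses completely when $\beta>\eta+\rho_1$, and superfluous latent variables fit the noise when $\beta<\eta$. Ichikawa and Hukushima found these thresholds by local analysis for $M^*=1$, $M\le2$ and $\tau\to0$. Theorems 4.2 and 4.3 show that they determine the outcome of training for all $M$ and $M^*$. The proof is in Supplementary Materials B.1.

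### 5.3 Sharpness

**Theorem 5.3.** *In the setting of Theorem 4.2, let $\mathcal M^0=\bar{\mathcal M}\in\mathcal K_0$ and $\beta<\sigma_1$.*

*(a) For some $k\le CN$, $\mathbb E\,\mathsf d(\mathcal M^k,\varphi_{hk}\bar{\mathcal M})\ge c/\sqrt N$.*

*(b) With probability tending to one, $\mathsf d(\mathcal M^k,\varphi_{hk}\bar{\mathcal M})\ge c$ for some $k\le e^{CN}$.*

*(c) If $B^0\ne0$, then $\mathbb E|\mathcal M^3|=\infty$.*

By (c), even the finite-horizon expectation bound of Ichikawa and Hukushima must be read with a truncation or a stopping time. Lemma A.1 gives such a version. Theorem 5.3 is proved in Supplementary Materials E.

### 5.4 Related Work

**Deterministic Descriptions of SGD.** ODE limits on bounded time intervals were proved by Wang et al. (2018) and Goldt et al. (2019), and in broad generality by Ben Arous et al. (2022) and Collins-Woodfin et al. (2023). The $N\log N$ search phase was established for single-direction problems by Ben Arous et al. (2021). Ben Arous et al. (2024) treat several tensor spikes on the Stiefel manifold. Dey (2026) obtains the exact constant and critical window for Oja's algorithm with one spike. Our constants are not sharp, but our model has several unconstrained, interacting directions and collapsed and entangled saddles.

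**Linear VAEs.** The global optima and the absence of spurious optima go back to Lucas et al. (2019) and Wang and Ziyin (2022). We rederive what we need, because our argument also requires the eigenvalue count in Theorem 5.1(a). Surendran et al. (2025) bound gradient norms along training, which does not exclude saddles.

**Saddle Avoidance.** Lee et al. (2017) and Muşat and Boumal (2026) exclude convergence to unstable fixed points. For (1), non-convergent motion near a saddle class must also be excluded. Mertikopoulos et al. (2020) treat saddle manifolds with decreasing steps and uniformly exciting noise. Our proofs adapt pseudo-trajectories (Benaïm, 1999), volume estimates along orbits (Bowen and Ruelle, 1975), and the coupling of two runs (Jin et al., 2017). Long-time tracking near a stable equilibrium is classical (Benveniste et al., 1990). The main work here is to prove that such an equilibrium is reached.

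## 6 CONCLUSION

The ODE description of the linear VAE generically holds for exponentially many steps, and random initialization costs a search phase of $\Theta(N\log N)$ steps. Some limitations remain. The learning rate is common to all parameters, $\beta$ is constant and avoids finitely many values, and $\epsilon_0$ is not explicit. Theorem 4.3 identifies the destination and the order of the travel time, but not the random path between saddles. Large learning rates and long-time KL annealing remain open.

# Supplementary Materials

## A DERIVATION OF THE ORDINARY DIFFERENTIAL EQUATIONS

For a sample $\mathbf x$, put
$$\mathbf s=U^\top\mathbf x,\quad \mathbf n=\mathbf x-U\mathbf s,\quad \mathbf p=Y^\top\mathbf n,\quad \mathbf y=S^\top\mathbf s+\mathbf p,\quad\psi=\Gamma\mathbf y.$$
Let $\mathbf g=B^\top\mathbf x$, the lower half of $\mathbf y$. Set $K=\operatorname{diag}(\mathbf g\mathbf g^\top+D,0)+\lambda$ and $\Pi=I-hK$. Differentiation gives $\nabla_\Theta l=\mathbf x\psi^\top+\Theta K$, so one step is
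$$\begin{aligned}S'&=S\Pi-h\mathbf s\psi^\top,\qquad Y'=Y\Pi-h\mathbf n\psi^\top,\\ G'&=\Pi G\Pi-h(\Pi\mathbf p\psi^\top+\psi\mathbf p^\top\Pi)+h^2|\mathbf n|^2\psi\psi^\top,\\ D'_m&=D_m-\tfrac h2(Q_{mm}+\beta-\beta/D_m).\end{aligned}\tag{2}$$

Write $Y=\mathsf VG^{1/2}$, with $\mathsf V$ an orthonormal $2M$-frame in the bulk. Then
$$\mathsf V^\top\mathbf n=\sqrt\eta\,\xi,\qquad \mathbf p=\sqrt\eta\,G^{1/2}\xi,\qquad|\mathbf n|^2=\eta(|\xi|^2+\chi^2).\tag{3}$$
Here $\xi$ is standard Gaussian, $\chi^2$ is chi-squared with $N-M^*-2M$ degrees of freedom, and $\mathbf s,\xi,\chi^2$ are independent. Hence $\mathcal M^k$ is a Markov chain. We have
$$\mathbb E\mathbf s\psi^\top=\Lambda S\Gamma,\qquad \mathbb E\mathbf p\psi^\top=\eta G\Gamma,\qquad \mathbb E|\mathbf n|^2\psi\psi^\top=\eta(N-M^*)\Gamma\Xi\Gamma+2\eta^2\Gamma G\Gamma.$$
Therefore
$$\mathbb E_k\mathcal M^{k+1}-\mathcal M^k=hF(\mathcal M^k)+h^2F_2(\mathcal M^k),\tag{4}$$
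where $F_2$ is a polynomial independent of $N$.

The equation for $G$ in (1) preserves $G\succeq0$, since every term of its Duhamel series is positive semidefinite. On $\{L=L_0\}$, the derivative of $L$ along $F_0$ is $-|\nabla L|^2<0$. Thus $\mathcal K$ is forward invariant under $\varphi_t$ for small $\epsilon$.

**Lemma A.1.** *Fix any $\tau,\lambda,T$, and a compact subset of $\mathcal X$ from which (1) is solvable on $[0,T]$. Uniformly over $\mathcal M^0$ in this subset and $u\in[0,1]$,*
$$\mathbb P\Big(\max_{hk\le T}|\mathcal M^k-\varphi_{hk}\mathcal M^0|>u\Big)\le Ce^{-cNu^2}.$$

*Proof.* Stop the chain when it leaves a compact neighborhood of these solutions. With probability $1-Ce^{-cN}$, all samples satisfy $|\mathbf x|^2\le4\sigma_1N$. For such a sample, (2) bounds the increment by $Ch(1+|\mathbf s|^2+|\xi|^2)$.

Multiply each increment by the indicator of this condition on its sample. The result is conditionally subexponential with scale $O(1/N)$, and has mean $hF+O(N^{-2})$ by (4). The maximal Bernstein inequality bounds the martingale part by $u$, except with probability $Ce^{-cNu^2}$. Gronwall's inequality then bounds the error by $C(u+1/N)$. For small $u$ this prevents stopping. Adjusting $C,c$ covers all $u\le1$. ∎

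We call the maximum in Lemma A.1 the *block error*. Block durations are rounded to multiples of $h$. This changes flow maps by $O(1/N)$ in $C^1$, which all estimates below tolerate.

## B PROOF OF THEOREM 4.2

For $z\in\mathrm{Crit}$, let $P_z$ be the spectral projection of $J_z$ onto its nonnegative eigenvalues, and let $\mathcal E_z$ be its range. By Theorem 5.1(a) and compactness, the negative eigenvalues are bounded away from zero. Thus $P_z$ is continuous, and triangularization gives, uniformly in $z$,
$$\|e^{tJ_z}(I-P_z)\|\le Ce^{-ct},\qquad\|e^{-tJ_z}P_z\|\le C(1+t)^{n_*}\qquad(t\ge0).\tag{5}$$
By Theorem 5.1(b), there is $\mu>0$ such that $\det(e^{tJ_z}|_{\mathcal E_z})\ge e^{\mu t}$ on all saddle classes.

Since $F=F_0+O(\epsilon)$ locally in $C^1$, Gronwall's inequality gives, for fixed $T$ and small $r,\epsilon$,
$$|\varphi_Tx-\varphi_Tx'-e^{TJ_z}(x-x')|\le C_T(r+\epsilon)|x-x'|\quad\text{if }|x-z|,|x'-z|\le 3r.\tag{6}$$

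### B.1 Dynamics Near the Minimizers

**Construction of $\mathcal A$ and proof of Theorem 5.2.** Choose a point $z$ in each orbit of $\mathcal A_0$. By Section D.2, after relabeling, the $i$-th columns of $A$ and $B$ at $z$ are $\sqrt{\sigma_i-\beta}\,v_i$ and $\sigma_i^{-1}\sqrt{\sigma_i-\beta}\,v_i$ when $\sigma_i>\beta$. Here the $v_i$ are orthonormal eigenvectors of $\Sigma$. The other columns vanish.

Let $\mathcal F$ be the linear space of triples $(S,G,D)$ satisfying three conditions.

- Entries of $G$ that couple different latent variables vanish.
- For $\sigma_i>\beta$, columns $i$ and $M+i$ of $S$ are multiples of $U^\top v_i$.
- For $\sigma_i<\beta$, all entries of $S$ and $G$ belonging to variable $i$ vanish.

On $\mathcal F$, the matrices $\Gamma,\Xi,\bar K$ do not couple different latent variables, and (1) is tangent to $\mathcal F$. An antisymmetric matrix has no nonzero real eigenvalue, so $\mathcal F$ meets the tangent space of $\mathcal Oz$ only in $0$. By Theorem 5.1(c), $J_z|_{\mathcal F}$ is invertible.

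The implicit function theorem gives a zero $z^\epsilon\in\mathcal F$ of $F$ with $|z^\epsilon-z|=O(\epsilon)$. Let $\mathcal A$ be the union of the orbits $\mathcal Oz^\epsilon$. Membership in $\mathcal F$ and the last equation of (1) give Theorem 5.2. ∎

**Lemma B.1.** *There are $T_1,r_1>0$ such that, for all small $\epsilon$, any $x,x'$ within $r_1$ of the same orbit in $\mathcal A_0$ satisfy $\mathsf d(\varphi_{T_1}x,\varphi_{T_1}x')\le\frac12\mathsf d(x,x')$.*

*Proof.* By Theorem 5.1(c), choose $T_1$ with $\|e^{T_1J_z}-P_z\|\le1/4$ on $\mathcal A_0$. By symmetry, assume $|x-z|\le r_1$ and $|x-x'|=\mathsf d(x,x')\le2r_1$. Write $P_z(x-x')=\Omega z$, with $\Omega$ in the Lie algebra of $\mathcal O$ and $|\Omega|\le C|x-x'|$. Then (6) gives
$$|\varphi_{T_1}x-e^{\Omega}\varphi_{T_1}x'|\le\big(\tfrac14+C(r_1+\epsilon)\big)|x-x'|.$$
Take $r_1$ and $\epsilon$ small. ∎

We may assume $|z^\epsilon-z|\le r_1/8$. The orbit of $z^\epsilon$ attracts the trajectory of $z$, so $\mathcal A\subset\mathcal K$.

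**Lemma B.2.** *Let $\mathcal M^0,x\in\mathcal X$ lie within $r_1/4$ of the same orbit in $\mathcal A$. For $k\le e^{cN}$ and $u\in[0,1]$,*
$$\mathbb P\Big(\mathsf d(\mathcal M^k,\varphi_{hk}x)>C2^{-hk/T_1}\mathsf d(\mathcal M^0,x)+u\Big)\le Ce^{-cNu^2}.$$

*Proof.* Let $e_j$ be the error in the $j$-th block of duration $T_1$. While all $e_j\le r_1/4$, Lemma B.1 keeps the block endpoints within $r_1/2$ of the orbit. Their distances $\mathsf d_j$ to the ODE then satisfy $\mathsf d_{j+1}\le\mathsf d_j/2+e_j$. By Lemma A.1, this persists for $e^{cN}$ steps, except with probability $Ce^{-cN}$.

If also $e_{j-i}\le(3/2)^iu$ for every $i\ge0$, then $\sum_i2^{-i}e_{j-i}\le4u$. For $Nu^2\ge1$, the additional failure probability is at most $\sum_iCe^{-cNu^2(9/4)^i}\le C'e^{-cNu^2}$. Smaller $u$ are trivial. The last incomplete block costs one Lipschitz factor and one block error. ∎

### B.2 Volume of Trapped Trajectories

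Given $r>0$, an *itinerary* of length $n$ is a sequence $z_0,\dots,z_n$ in one saddle class with $|z_{j+1}-z_j|\le3r$. A sequence $(x_j)$ *follows* it if $|x_j-z_j|\le r$ for all $j\le n$. Define the cone $\mathcal C_z=\{\Delta:|(I-P_z)\Delta|\le|P_z\Delta|\}$, and consider the condition
$$|\Delta_{j+1}-e^{TJ_{z_j}}\Delta_j|\le\delta|\Delta_j|.\tag{7}$$

**Lemma B.3.** *For every $\theta>0$ there are $T\ge1$ and $\delta>0$ such that, for all small $r$ and every itinerary, the following hold.*

*(a) If $\Delta_j\in\mathcal C_{z_j}$ and (7) holds, then $\Delta_{j+1}\in\mathcal C_{z_{j+1}}$ and $|\Delta_{j+1}|\ge e^{-\theta T}|\Delta_j|$.*

*(b) Let sequences $(x_j(p))$, indexed by $p\in\mathcal P\subset\mathcal E_{z_0}$, follow the itinerary. Suppose that all differences $\Delta_j=x_j(p)-x_j(p')$ satisfy (7) and $|\Delta_0-(p-p')|\le\delta|p-p'|$. Then the $e^{-C_Tn}$-neighborhood of $\mathcal P$ in $\mathcal E_{z_0}$ has volume at most $Ce^{-\mu nT/2}$.*

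*Proof.* (a) By (5), for $\Delta\in\mathcal C_z$,
$$|P_ze^{TJ_z}\Delta|\ge c(1+T)^{-n_*}|\Delta|,\qquad|(I-P_z)e^{TJ_z}\Delta|\le Ce^{-cT}|\Delta|.$$
For large $T$, both conclusions hold with a uniform margin when $\delta=r=0$. They persist for small $\delta,r$ by uniform continuity of $P_z$. We also take $T$ so large that $e^{\mu T/2}\ge2^{n_*+1}$.

(b) Write $P_j=P_{z_j}$ and $p_j=P_j(x_j(p)-z_j)$. The linear map $\mathcal L_j=P_{j+1}e^{TJ_{z_j}}:\mathcal E_{z_j}\to\mathcal E_{z_{j+1}}$ multiplies volume by at least $e^{\mu T}/2$, and its inverse has norm at most $C_T$. By (a), all differences remain in the cones. Since $P_{j+1}(I-P_j)\to0$ as $r\to0$, (7) gives, for small $\delta,r$,
$$|\mathcal L_j^{-1}P_{j+1}\Delta_{j+1}-P_j\Delta_j|\le\tfrac12|P_j\Delta_j|.$$
Hence $p_{j+1}=\mathcal L_j(p_j+g_j(p_j))$ for a well-defined $\frac12$-Lipschitz map $g_j$. Likewise $p_0=p+g(p)$ with $g$ $\frac12$-Lipschitz.

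By Kirszbraun's theorem, these maps extend to the whole spaces with the same Lipschitz constant. Each $\mathrm{id}+g_j$ is then a bijection with a $2$-Lipschitz inverse. The extended map $p\mapsto p_n$ is therefore $2e^{C_Tn}$-Lipschitz, and it multiplies volume by at least
$$2^{-n_*}\big(2^{-n_*-1}e^{\mu T}\big)^n\ge2^{-n_*}e^{\mu nT/2}.$$
It sends the stated neighborhood into a ball of bounded radius, which proves (b). ∎

### B.3 Decomposition of Approximate Trajectories

Let $J$ be the number of critical values of $L$.

**Lemma B.4.** *Given $T,r$, there are $\epsilon_1>0$, an integer $n_0$, and for each $n$ a list of at most $Ce^{\mu nT/4}$ itineraries of length $n$, with the following property. Every finite or infinite sequence in $\mathcal X$ satisfying*
$$x_0\in\mathcal K,\qquad|x_{j+1}-\varphi^0_Tx_j|\le\epsilon_1$$
*stays in $\mathcal K$. All but $n_0$ of its indices lie in at most $J$ intervals, called visits. During a visit, either the sequence stays within $r$ of $\mathcal A_0$, or each of its finite segments follows a listed itinerary.*

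*Proof.* Fix a small $\varrho\le r/3$. By compactness, $\varphi_T^0$ lowers $L$ by at least some $\kappa>0$ at all points of $\mathcal K$ at distance at least $\varrho$ from $\mathrm{Crit}$. Surround the critical values by disjoint bands $(a^-,a^+]$ below $L_0$, each of width less than $\kappa/2$ and with noncritical endpoints.

For noncritical $a$, the map $\varphi_T^0$ sends $\{L\le a\}$ into a compact subset of $\{L<a\}$. For small $\epsilon_1$, the sequence therefore never crosses $L_0$ or a band endpoint upward. Outside the bands, $L$ decreases by a fixed amount at each step. Hence boundedly many indices lie outside the bands, and the indices in each band form an interval.

Delete the last index of each such interval, if it has one. At every remaining index, $x_j$ is within $\varrho$ of $\mathrm{Crit}$, since otherwise $x_{j+1}$ would be below the band. These intervals are the visits.

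During a visit, $|x_{j+1}-x_j|\le\omega:=C_T\varrho+\epsilon_1$. For small $\omega$, the visit stays near a single class. Fix $r/3$-nets of the saddle classes, with $n_1$ points in total. Along a segment of a saddle visit, update a nearest net point every $m=\lfloor r/(3\omega)\rfloor$ steps. This produces an itinerary that the segment follows. There are at most $n_1^{1+n/m}$ such itineraries. This is at most $n_1e^{\mu nT/4}$ when $\varrho$ and $\epsilon_1$ are small. ∎

### B.4 Proof of Theorem 4.2

Apply Lemma B.3 with $\theta=1$. Take $r\le r_1/16$ and $\epsilon$ so small that (6) implies (7) and that Lemma B.4 applies to $x_j=\varphi_{jT}x$. Let $\mathcal K_0$ be the set of $x\in\mathcal K$ whose trajectory comes strictly within $r_1/4$ of $\mathcal A$. This set is relatively open, and Lemma B.1 gives assertion 1.

Fix an itinerary, and slice the ball around $z_0$ parallel to $\mathcal E_{z_0}$. By Lemma B.3(b) and Fubini's theorem, the points whose trajectories follow the itinerary have volume at most $Ce^{-\mu nT/2}$. Hence the set $\mathcal N_n$ of points following some listed itinerary of length $n$ has volume at most $Ce^{-\mu nT/4}$.

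If $x\notin\mathcal K_0$, its last visit is an infinite saddle visit. Then some $\varphi_{jT}x$ lies in the null set $\bigcap_n\mathcal N_n$. Flow maps are local diffeomorphisms, so $\mathcal K\setminus\mathcal K_0$ is null.

For assertion 2, condition on $X^0$. Since $\mathsf d\le1$, we may assume that $|\mathcal M^0-\bar{\mathcal M}|$ is below a small constant. Choose $t_0$ with $\mathsf d(\varphi_{t_0}\bar{\mathcal M},\mathcal A)<r_1/4$. Lemma A.1 and the Lipschitz continuity of the flow give the bound up to time $t_0$. Except with probability $Ce^{-cN}$, Lemma B.2 applies from then on. Integrating the tail gives the expectation bound. ∎

## C PROOF OF THEOREM 4.3

The parameter $\theta$ is fixed in Section C.4. We then choose $T,\delta$, next $r\le r_1/16$, and finally $\epsilon_0$. A constant is *structural* if it depends only on the model and $L_0$, and not on these choices.

Until Section C.4, time ranges up to an arbitrary fixed multiple of $\log N$. By Lemmas A.1 and B.4, w.o.p. all block errors are at most $N^{-1/3}$. The block endpoints then satisfy Lemma B.4, and the chain remains in $\mathcal K'=\{L\le L_0+1\}$. All processes below are stopped on leaving $\mathcal K'$.

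### C.1 Lower Bound for the Bulk Gram Matrix

**Lemma C.1.** *W.o.p. there are invertible matrices $\Psi_k$ with $\Psi_0=I$ such that $G^k\succeq N^{-4}\Psi_k^\top\Psi_k$ and, uniformly for $0\le h(k'-k)\le2T$,*
$$\Psi_k^{-1}\Psi_{k'}=\big(I-h(H^k+\lambda)\big)\cdots\big(I-h(H^{k'-1}+\lambda)\big)+o(1).\tag{8}$$
*In particular, $\|\Psi_k^{\pm1}\|\le e^{C_0(1+hk)}$ and $G^k\succeq N^{-4}e^{-2C_0(1+hk)}I$, with $C_0$ structural.*

*Proof. Step 1: one update.* Put $\kappa=\det\Pi$ and $\phi=\operatorname{adj}(\Pi)\psi$, so that
$$Y'=(Y-h\kappa^{-1}\mathbf n\phi^\top)\Pi.$$
The vector $\phi$ is a polynomial in $\mathbf y$ whose coefficients are within $O(h)$ of those of $\Gamma\mathbf y$. Gaussian integration by parts gives
$$\mathbb E_k\mathbf n\phi^\top=\eta Y\tilde\Gamma,\qquad\tilde\Gamma=\Gamma+O(h).\tag{9}$$
Let $\mathbf u=h\sqrt\eta\,G^{-1/2}\phi$. For a vector $w'$, put $e=G^{1/2}w'$ and $\alpha=\mathbf u^\top e$. By (3),
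$$|(Y-h\kappa^{-1}\mathbf n\phi^\top)w'|^2=|e|^2-2\kappa^{-1}\alpha\,\xi^\top e+\kappa^{-2}\alpha^2(|\xi|^2+\chi^2).\tag{10}$$

Call a step *good* if $|\xi|,|\mathbf s|\le\log N$ and $\chi^2\ge N/2$. W.o.p. all steps are good. On a good step, $|\kappa-1|\le C\log^2N/N$. Minimizing over $\alpha$ shows that (10) is at least $(1-2\log^2N/N)|e|^2$. In particular, $G$ remains invertible.

*Step 2: large steps.* Call a step *large* if $\mathbb E_k|\mathbf u|^2>N^{-1/2}$. A good step multiplies $\det G$ by at least $1-C\log^2N/N$. If also $|\mathbf u|^2\ge N^{-1/2}/2$, then (10) at $e=\mathbf u/|\mathbf u|$ exceeds $N^{1/2}/5$, so $\det G$ at least doubles. Since $\det G$ starts above $N^{-2M}$ and stays bounded, there are $O(\log^3N)$ such doublings.

The entries of $\mathbf u$ are polynomials of bounded degree in the fixed-dimensional Gaussian vector $(\mathbf s,\xi)$. All norms on this space of polynomials are equivalent. By the Paley–Zygmund inequality, a large step therefore has $|\mathbf u|^2\ge N^{-1/2}/2$ with conditional probability at least $c$. By Azuma's inequality, w.o.p. there are fewer than $\log^4N$ large steps.

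Set $\mathsf R_k=I$ at large steps and $\mathsf R_k=I-h\eta\tilde\Gamma$ otherwise. Define $\Psi_{k+1}=\Psi_k\mathsf R_k\Pi$. Since $\mathbb E_k(\eta\Gamma+K)=H+\lambda$, Bernstein's and Gronwall's inequalities give (8) as in Lemma A.1. The large steps contribute only $O(h\log^4N)$.

*Step 3: negative moments.* Fix a unit vector $w$ and $p\ge1$, and put $a_k=Y^k\Psi_k^{-1}w$. Then $|a_{k+1}|^2$ equals (10) for the predictable vector $w'=\mathsf R_k^{-1}\Psi_k^{-1}w$.

Consider a step that is not large. By homogeneity, normalize $|e|=1$. Put $s^2=\mathbb E_k\alpha^2\le N^{-1/2}$ and $b=\mathbb E_k\xi\alpha$, so that $|b|\le s$. By (9), $a_k=\mathsf V(e-b)$. Convexity gives
$$|a_k|^{-2p}\ge1+2p\,b^\top e-ps^2.$$

On a good step, $2|\kappa^{-1}-1||\alpha||\xi|\le\alpha^2+N^{-3/2}$. Hence $|a_{k+1}|^2\ge1+\zeta$, where
$$\zeta=-2\alpha\,\xi^\top e+\alpha^2\log N-N^{-3/2}.$$
Equivalence of norms gives $|\alpha|\le s(\log N)^C$ on good steps, so $\zeta=o(1)$ there. It also gives $\mathbb E_k\zeta^2\le C(s^2+N^{-3})$.

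Choose $C_p$ so that $1-p\zeta+C_p\zeta^2$ is nonnegative everywhere and dominates $(1+\zeta)^{-p}$ for $|\zeta|\le1/2$. Then, for large $N$,
$$\begin{aligned}\mathbb E_k\big[|a_{k+1}|^{-2p}\mathbf 1_{\rm good}\big]&\le1+2p\,b^\top e-(p\log N-C_p')s^2+C_p'N^{-3/2}\\&\le(1+2C_p'N^{-3/2})|a_k|^{-2p}.\end{aligned}$$
At a large step, Step 1 gives the same inequality with factor $1+C_p\log^2N/N$.

Kill the process at the first step that is not good, and stop it after $\log^4N$ large steps. The product of all the factors is $1+o(1)$. By the maximal inequality for nonnegative supermartingales, $|a_k|$ falls below $|a_0|/N$ before then with probability at most $2N^{-2p}$.

Finally, $|a_0|\ge N^{-1/2}$, and (8) gives $\|Y^k\Psi_k^{-1}\|\le N^C$. Take a union bound over an $N^{-C-3}$-net of unit vectors. Since $p$ is arbitrary, w.o.p. $|Y^k\Psi_k^{-1}w|\ge N^{-2}|w|$ for all $w$ and $k$. ∎

### C.2 Anti-Concentration of the Macroscopic State

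We use two standard facts.

- *Łojasiewicz's inequality* (Bochnak et al., 1998, Corollary 2.6.7). Let $f,g$ be continuous semialgebraic functions on a compact semialgebraic set, with $g=0$ wherever $f=0$. Then $|f|\ge c|g|^C$ for some $c,C>0$.
- *The polynomial sublevel bound* (Carbery and Wright, 2001). A nonzero polynomial $f$ of degree at most $n$ on a cube satisfies $\operatorname{vol}\{|f|\le a\sup|f|\}\le Ca^{1/n}$, where $C$ depends only on $n$ and the cube.

**Lemma C.2.** *There are structural constants $C_3,c_3>0$ such that, for $hk\ge1$ and every Borel set $\mathcal S$,*
$$\mathbb P(\mathcal M^k\in\mathcal S)\le(Ne^{hk})^{C_3}\operatorname{vol}(\mathcal S)^{c_3}+N^{-3}.$$

*Proof.* Regard $(\hat s,\hat y,\hat n)=(\sqrt h\,\mathbf s,\sqrt h\,\mathbf y,h|\mathbf n|^2)$ as the input of one step. Put $\hat\psi=\Gamma\hat y$ and $\hat p=\hat y-S^\top\hat s$. Then (2) becomes
$$S'=S\Pi-\hat s\hat\psi^\top,\qquad G'=\Pi G\Pi-\Pi\hat p\hat\psi^\top-\hat\psi\hat p^\top\Pi+\hat n\,\hat\psi\hat\psi^\top,$$
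where $\Pi$ depends on the input only through $\hat y$.

Let $\Phi(\omega)$ be the state after $k_1=2n_*+2$ steps with inputs $\omega$. Let $\omega$ range over a small fixed cube $\mathcal I$ centered at $0$. Let the initial state range over a compact box in $\{D\succ0\}$ containing $\mathcal K'$, and let $h\in[0,h_0]$ and $\lambda\in[0,1]$. For small $\mathcal I$ and $h_0$, all intermediate $D_m$ stay away from zero. Thus $\Phi$ is rational in all these variables, with denominators bounded away from zero.

*Full rank.* We claim that for $h>0$, $\partial_\omega\Phi$ has rank $n_*$ somewhere in $\mathcal I$. At step $i$, take $\hat s=0$, $\hat n=0$ and $\hat y=\varsigma\Gamma^{-1}v_i$, and let $\varsigma\to0$. After rescaling, the derivatives of this step in $\hat s$ and $\hat n$ tend to the directions
$$(-av_i^\top,\ *,\ 0)\quad(a\in\mathbb R^{M^*}),\qquad(0,\ v_iv_i^\top,\ 0).$$
As $v_i$ varies, they span $\mathcal H=\{\dot D=0\}$. Later steps transport them by the Jacobians of the zero-input map, which are $I+O(h)$ and hence invertible.

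Choose each $v_i$ to enlarge the span obtained so far, whenever possible. If this is impossible, the span already contains $\mathcal H$. If it is impossible twice in a row, the span contains both $\mathcal H$ and its image under a zero-input Jacobian. Since $\partial D'_m/\partial G_{mm}=-h/2$, these two spaces span everything. Thus $k_1$ steps suffice, and the claim holds for small $\varsigma$.

*Preimage volume.* By Łojasiewicz's inequality, some $n_*\times n_*$ minor of $\partial_\omega\Phi$ has supremum at least $ch^C$ in absolute value on $\mathcal I$. By the sublevel bound, applied to its numerator, it is at most $a$ in absolute value on a set of volume at most $Ch^{-C}a^c$.

Off this set, fix the variables not involved in the minor. Bézout's theorem bounds the number of regular preimages of a point by a constant. The area formula then bounds the volume of this part of $\Phi^{-1}\mathcal S$ by $C\operatorname{vol}(\mathcal S)/a$. For $\operatorname{vol}(\mathcal S)\le1$, the choice $a=\operatorname{vol}(\mathcal S)^{1/2}$ gives
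$$\operatorname{vol}(\Phi^{-1}\mathcal S)\le Ch^{-C}\operatorname{vol}(\mathcal S)^{c_3}.$$

*Density.* Apply this to the last $k_1$ steps before $k$. For small $\tau$, their inputs lie in $\mathcal I$ w.o.p. By (3), when $G\succeq\gamma I$ with $\gamma\le1$, the conditional density of the next input is at most $C(h\gamma)^{-C}$. Lemma C.1 provides $\gamma=N^{-4}e^{-2C_0(1+hk)}$ w.o.p. Since $h\ge N^{-2}$ for large $N$, the lemma follows. ∎

### C.3 Trapping Probability

**Lemma C.3.** *Let $z\in\mathrm{Crit}$ satisfy $H_z\succeq0$. Run SGD twice with the same samples, from parameters whose macroscopic states are within $r$ of $z$. Put $\Delta^k=\mathcal M^k-\tilde{\mathcal M}^k$ and $\ell^k=|X^k-\tilde X^k|$. If $r,\epsilon$ are small, then w.o.p., uniformly in the starting points, at time $hk=T$,*
$$|\Delta^k-e^{TJ_z}\Delta^0|\le\tfrac\delta2|\Delta^0|+N^{-1/3}\ell^0,\qquad\ell^k\le e^{\theta T}\ell^0+C|\Delta^0|.$$

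*Proof.* By Lemma A.1, w.o.p. both runs stay within $C_T(r+\epsilon)$ of $z$. Stop when this fails or when $\ell^k>N^{1/20}\ell^0$.

The vector $(\Theta-\tilde\Theta)^\top\mathbf x$ is conditionally Gaussian of size $O(\ell^k)$. By (2), for every $p$, the increments of $\Delta^k$ and $(\ell^k)^2$ have conditional $L^p$ norms $O(h\ell^k)$ and $O(h(\ell^k)^2)$. By Burkholder's and Markov's inequalities, their martingale parts are w.o.p. at most $N^{-2/5}\ell^0$ and $o(1)(\ell^0)^2$, respectively.

By (4), the drift of $\Delta^k$ is $h\big(J_z+O(C_T(r+\epsilon))\big)\Delta^k$. Gronwall's inequality gives the first estimate at all times up to the stopping time.

In the drift of $(\ell^k)^2$, the term quadratic in $h$ is $O(h\tau(\ell^k)^2)$. The linear term from $S$ and $D$ is $O(h|\Delta^k|^2)$. The linear term from the bulk is
$$-2h\big\langle Y-\tilde Y,\ (Y-\tilde Y)(H+\lambda)+\tilde Y(H-\tilde H)\big\rangle\le2h\|H-H_z\|(\ell^k)^2+Ch\,\ell^k|\Delta^k|,$$
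because $H_z\succeq0$. For small $r,\epsilon$, the total drift is at most $h\big(\theta(\ell^k)^2+C|\Delta^k|^2\big)$. Gronwall's inequality gives
$$(\ell^k)^2\le(e^{\theta T}+o(1))(\ell^0)^2+C|\Delta^0|^2.$$
This proves the second estimate. Since $|\Delta^0|\le C\ell^0$, it also rules out stopping. ∎

**Lemma C.4.** *Fix an itinerary in a class with $H_z\succeq0$, of length $n$ with $nT\le(\log N)/(8\theta)$. Let $\mathsf p(x)$ be the probability that the block endpoints of the chain started at $x$ follow it. Then $\int_{\mathcal X}\mathsf p(x)\,dx\le Ce^{-\mu nT/2}$.*

*Proof.* Write $G$ in blocks corresponding to the range and the kernel of its value at $z_0$. For $|v|\le2r$, let $x(v)$ be $z_0+v$ with $G_{21}G_{11}^{-1}G_{12}$ added to the block $G_{22}$. This chart preserves volume, has derivative $I+O(r)$, and covers the $r$-ball around $z_0$.

Decompose $v=p+q$ with $p\in\mathcal E_{z_0}$ and $q\in\ker P_{z_0}$. By Theorem 5.1(d), $p$ has no $G_{22}$ component. Hence the Schur complement of $G_{11}$ at $x(p+q)$ is a matrix $W_q$ independent of $p$. Only slices with $W_q\succeq0$ meet $\mathcal X$. On such a slice, realize $x(p+q)$ by
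$$Y=\mathsf V\begin{pmatrix}G_{11}^{1/2}&G_{11}^{-1/2}G_{12}\\0&W_q^{1/2}\end{pmatrix}$$
with a fixed bulk frame $\mathsf V$. This is uniformly Lipschitz in $p$ by Theorem 5.1(a).

Take a translate of a cubic lattice in $\mathcal E_{z_0}$, with mesh $e^{-C_Tn}/n_*$. It has polynomially many points in the slice. Run SGD from all of them with the same samples. W.o.p. Lemma C.3 holds for every pair of runs, in every block $j$ that both start within $r$ of $z_j$.

Consider two runs that follow the itinerary. Let $\Delta_j,\ell_j$ be their differences at the block endpoints, and put $R_j=\ell_j/|\Delta_j|$. Initially $R_0\le C$, $|\Delta_0-(p-p')|\le\delta|p-p'|$ and $\Delta_0\in\mathcal C_{z_0}$. While $R_j\le N^{3/10}$, Lemma C.3 implies (7). Lemmas B.3(a) and C.3 then give
$$R_{j+1}\le e^{2\theta T}R_j+C.$$
By induction, $R_j\le Ce^{2\theta jT}\le CN^{1/4}$, so (7) holds throughout.

Lemma B.3(b) now applies to the lattice points whose runs follow the itinerary. Their cells have total volume at most $Ce^{-\mu nT/2}$. Take expectations, average over translates of the lattice, and integrate over $q$. The failure probability is absorbed because $e^{-\mu nT/2}\ge N^{-C}$. ∎

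### C.4 Proof of Theorem 4.3

We first prove that there is a structural constant $C_2$ with the following property. Let $t=jT\ge T$ and $n=\lceil C_2(t+\log N)/T\rceil$, and suppose $nT\le(\log N)/(8\theta)$. Then
$$\mathbb P\big(\text{the endpoints from time }t\text{ follow a listed itinerary of length }n\big)\le3N^{-2}.\tag{11}$$

*Classes where $H_z$ has a negative eigenvalue.* Let $\mu'>0$ be the smallest absolute value of a negative eigenvalue of $H$ on $\mathrm{Crit}$. Suppose the chain follows an itinerary in such a class. By (8), the factor of $\Psi$ over the $i$-th block is
$$\mathsf T_i=e^{-TH_{z_i}}+O(C_T(r+\epsilon))+o(1).$$
The matrix $e^{-TH_z}$ expands the component $w^-$ in the negative eigenspace of $H_z$ by at least $e^{\mu'T}$. It does not expand the orthogonal component $w^+$. This splitting is continuous on the class by Theorem 5.1(a).

For small $r,\epsilon$, each $\mathsf T_i$ therefore maps the cone $\{|w^+|\le|w^-|\}$ at $z_i$ into the corresponding cone at the preceding point of the itinerary, and expands $|w^-|$ by at least $e^{\mu'T/2}$. Applying the factors from right to left gives $\|\mathsf T_0\cdots\mathsf T_{n-1}\|\ge e^{\mu'nT/2}$.

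On the other hand, $G$ is bounded, so Lemma C.1 gives $\|\Psi_k\|\le CN^2$. The product is thus at most $CN^2e^{C_0(1+t)}$ in norm. For large $C_2$ this is a contradiction, so w.o.p. no such itinerary is followed.

*Classes where $H_z\succeq0$.* Sum the functions $\mathsf p$ of Lemma C.4 over the listed itineraries in these classes. The sum has integral at most $Ce^{-\mu nT/4}$. It therefore exceeds $N^{-2}$ only on a set of volume at most $CN^2e^{-\mu nT/4}$. By Lemma C.2, for a large structural $C_2$, the state at time $t$ lies in this set with probability at most $N^{-2}$. The Markov property gives (11).

*Arrival time.* Set $C_1=(2+C_2)^J$ and $\theta=1/(16C_2(C_1+1))$. This choice is not circular, since $C_2$ and $J$ do not depend on $\theta$. Then (11) applies to every block endpoint $T\le t\le C_1\log N$.

With probability at least $1-N^{-1}$, every saddle visit that starts at such a time $t$ ends by $t+C_2(t+\log N)+O(1)$. A visit starting at time $0$ is handled by dropping its first index. By Lemma B.4, there are at most $J$ visits, and the time outside them is bounded. Hence the chain comes within $r$ of $\mathcal A_0$, and so within $r_1/4$ of $\mathcal A$, by time $C_1\log N$.

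Apply Lemma B.2 at this stopping time, with $x\in\mathcal A$. After a further time $2T_1\log N$, the contribution of the initial distance is below $1/N$. This proves the upper bound with $C_*=C_1+2T_1$.

*Converse.* On $\mathcal K'$, equation (1) gives $|\dot S|\le C_4|S|$ with $C_4\ge1$ structural. The block errors are w.o.p. at most $N^{-1/3}$, so $|S^k|\le Ce^{C_4hk}N^{-1/3}$. This is $o(1)$ for $hk\le(\log N)/(4C_4)$. When $\beta<\sigma_1$, $|S|$ is bounded away from zero on $\mathcal A$. ∎

## D STABILITY ANALYSIS OF FIXED POINTS

This section proves Theorem 5.1. The functions $L$ and $F_0$ on $\mathcal X$ do not depend on $N$. Fix any $N\ge M^*+2M$, so that $\pi:X\mapsto\mathcal M$ is onto $\mathcal X$. We have
$$F_0\circ\pi=-\mathrm d\pi\,\nabla L.\tag{12}$$
The derivative of $L$ along $F_0$ is $-|\nabla L|^2$. Hence $\mathrm{Crit}$ is the image of the set of critical points of $L$.

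### D.1 Critical Points

The stationarity equations are
$$A=B(Q+\beta),\qquad\Sigma B=A(Z+D),\qquad D_m=\frac{\beta}{Q_{mm}+\beta}.$$
Computing $A^\top\Sigma B$ from each of the first two gives $\beta Z=QD$. Thus $Q$ commutes with $D$, and $\Sigma A=A(Q+\beta)^2D/\beta$.

Choose an orthonormal basis with $Qw_i=q_iw_i$ and $Dw_i=d_iw_i$, ordered so that $q_i>0$ exactly for $i\le M_0$. For these $i$, the vectors $v_i=Aw_i/\sqrt{q_i}$ are orthonormal eigenvectors of $\Sigma$. Extend them to an orthonormal eigenbasis $(v_j)$ with eigenvalues $s_j$. Put $q_j=0$ for all $j>M_0$, and $c_j=q_j+\beta$. Then
$$s_i=c_i^2d_i/\beta\qquad(i\le M_0).\tag{13}$$

Let $I$ index an eigenspace of $D$, with eigenvalue $d$. The trace of $d(Q+\beta)$ on this space gives
$$|I|\beta=\sum_{i\in I,\ i\le M_0}\sqrt{\beta s_id}+\sum_{i\in I,\ i>M_0}\beta d.\tag{14}$$
The right side is strictly increasing in $d$. So $d$, and then each $q_i$, has finitely many possible values.

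Define a class by fixing $D$ and the multiset of pairs $(d_i,q_i)$. There are finitely many classes, and they are closed, bounded and disjoint. By (13), these data determine $L$.

### D.2 Hessian

The loss is a strictly convex quadratic in $B$. Minimizing over $B$ gives, up to a constant,
$$f(A,D)=\tfrac\beta2\operatorname{tr}\Sigma(AA^\top+\beta)^{-1}+\tfrac12\operatorname{tr}QD+\tfrac\beta2(\operatorname{tr}D-\log\det D).$$
At a critical point, the Hessians of $f$ and $L$ have the same numbers of negative and of zero eigenvalues.

Take $\dot A=\sum\xi_{ji}v_jw_i^\top$ and a diagonal $\dot D$, and put $k_j=\beta s_j/c_j^2$. The second variation is
$$f''=\mathfrak h(\xi)+\operatorname{tr}\dot Q\dot D+\tfrac\beta2\operatorname{tr}D^{-2}\dot D^2,$$
$$\mathfrak h(\xi)=\sum_{j,l\le N}\frac{k_j}{c_l}\big(\sqrt{q_l}\,\xi_{jl}+\sqrt{q_j}\,\xi_{lj}\big)^2+\sum_{j\le N,\ i\le M}(d_i-k_j)\xi_{ji}^2,$$
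with the convention $\xi_{jl}=0$ for $l>M$. In the basis $(w_i)$, we have $\dot Q_{ij}=\sqrt{q_i}\,\xi_{ij}+\sqrt{q_j}\,\xi_{ji}$. By (13), $k_i=d_i$ for $i\le M_0$. The form $\mathfrak h$ is a sum of forms in the separate pairs $(\xi_{ij},\xi_{ji})$, and its signature depends only on the class.

**Number of positive eigenvalues.** Write $n_+$ for this number. We show that $n_+(f'')=n_+(\mathfrak h)+M$. The inequality $\le$ holds because $\{\dot D=0\}$ has codimension $M$.

For the reverse inequality, note that only pairs with $d_i=d_j$ contribute to $\operatorname{tr}\dot Q\dot D$. They are of three kinds.

- If $q_i\ne q_j$, then $(\xi_{ij},\xi_{ji})=(\sqrt{q_i},-\sqrt{q_j})$ is in the kernel of $\mathfrak h$ and has $\dot Q_{ij}\ne0$. A maximal positive subspace for this pair can therefore be chosen inside $\{\dot Q_{ij}=0\}$.
- If $q_i=q_j=0$, then $\dot Q_{ij}=0$.
- If $q_i=q_j>0$, including $i=j$, the ordered pair contributes $(d_i/c_i)\dot Q_{ij}^2$ to $\mathfrak h$.

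On the resulting maximal positive subspace of $\mathfrak h$, the Cauchy–Schwarz inequality gives
$$(\operatorname{tr}\dot Q\dot D)^2\le\mathfrak h\sum_{i,j}\frac{c_i}{d_i}\dot D_{ij}^2=\mathfrak h\operatorname{tr}\big[(Q+\beta)D^{-1}\dot D^2\big]=\mathfrak h\,\beta\operatorname{tr}D^{-2}\dot D^2.\tag{15}$$
The last equality uses $Q_{mm}+\beta=\beta/D_m$. Since $a^2-ab+b^2/2$ is positive definite, $f''$ is positive definite on the sum of this subspace and the $\dot D$ directions. Thus $n_+(\nabla^2L)$ is constant on each class.

**Nondiagonal $Q$.** If $Q_{mn}\ne0$ with $m\ne n$, commutation gives $D_m=D_n$, and hence $Q_{mm}=Q_{nn}$. Rotate these two columns of $A$ by an angle $\vartheta$ and minimize over $D$. Then $f$ changes by
$$\frac\beta2\log\Big(1-\frac{Q_{mn}^2\sin^22\vartheta}{(Q_{mm}+\beta)^2}\Big).$$
So the Hessian has a negative direction.

**Diagonal $Q$.** Take the $w_i$ to be coordinate vectors. Then $d_i=\beta/c_i$, and $s_i=c_i$ for $i\le M_0$. The form $\mathfrak h$ is the sum of the following terms.

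| Indices | Term |
|---|---|
| $i=j\le M_0$ | $4\beta q_ic_i^{-2}\xi_{ii}^2$ |
| $i<j\le M_0$ | $\frac{\beta}{c_ic_j}\big[(q_i+q_j)(\xi_{ij}^2+\xi_{ji}^2)+4\sqrt{q_iq_j}\,\xi_{ij}\xi_{ji}\big]$ |
| $j\le M_0<i\le M$ | $(1-\beta/c_j)\xi_{ji}^2$ |
| $j>M_0,\ i\le M$ | $(1-s_j/c_i)\xi_{ji}^2$ |

There is a negative direction unless $s_j\le c_i$ for all $j>M_0$ and $i\le M$. This condition forces $M_0=\#\{i\le M:\sigma_i>\beta\}$, and it forces $s_1,\dots,s_{M_0}$ to be the top eigenvalues of $\Sigma$. All such points have the same loss. Since a minimizer exists, they are exactly the global minimizers. Their images form finitely many $\mathcal O$-orbits.

At a minimizer, $\dot D$ couples only to the $\xi_{ii}$ with $i\le M_0$, and the joint form is positive definite by (15). If $M_0<M$, then (A.2) gives $s_j<\beta$ for all $j>M_0$. The table now shows that the null directions are exactly $\dot A=\Omega A$, $\dot D=0$, with $\Omega$ antisymmetric and commuting with $\Sigma$.

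### D.3 Jacobian of the ODEs

At a critical point, $H$ acts on the span of $(w_i,0)$ and $(0,w_i)$ by
$$\begin{pmatrix}c_id_i/\beta&-\eta\\-\eta&\eta c_i\end{pmatrix}.$$
This block has positive trace. Its determinant is $\eta(s_i-\eta)$ for $i\le M_0$ and $\eta(\beta d_i-\eta)$ for $i>M_0$.

The matrix $G$ is the sum of $q_i\tilde w_i\tilde w_i^\top$ over the $i\le M_0$ with $s_i=\eta$, where $\tilde w_i=(w_i,w_i/c_i)$ spans the kernel of the corresponding block. Hence the spectra of $G$ and $H$ depend only on the class, and $HG=0$.

Let $H_0=H|_{\ker G}$, with eigenvalues $\gamma_a$. It is singular only if $d_i=\eta/\beta$ for some $i>M_0$. By (14), this implies $\beta\in\mathcal B$. At a minimizer, $H_0\succ0$, because any $i>M_0$ has $d_i=1$ and requires $\beta>\eta$.

Differentiating (12) gives $J_z\,\mathrm d\pi=-\mathrm d\pi\,\nabla^2L$. The range of $\mathrm d\pi$ is
$$\mathcal T=\{(\dot S,\dot G,\dot D):w^\top\dot Gw=0\text{ for all }w\in\ker G\}.$$
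Thus $\mathcal T$ is invariant, and $J_z|_{\mathcal T}$ is similar to the symmetric operator $-\nabla^2L$ on $(\ker\mathrm d\pi)^\perp$. The quotient by $\mathcal T$ consists of the symmetric forms on $\ker G$. By (1), $J_z$ acts there as $W\mapsto-H_0W-WH_0$, with eigenvalues $-\gamma_a-\gamma_b$. In particular, $J_z$ has real spectrum.

The kernel of $\mathrm d\pi$ consists of the bulk variations with $Y^\top\dot Y+\dot Y^\top Y=0$. By the singular value decomposition of $Y$, it is the direct sum of two spaces. The first consists of the infinitesimal bulk rotations $\Omega Y$, on which the Hessian vanishes. The second is spanned by the $vw^\top$ with $w\in\ker G$ and $v$ a bulk vector orthogonal to the range of $Y$. There the Hessian acts by $vw^\top\mapsto v(H_0w)^\top$.

The number of negative eigenvalues of $J_z$ is therefore
$$n_+(\nabla^2L)-(N-M^*-\operatorname{rank}G)\,n_+(H_0)+\#\{a\le b:\gamma_a+\gamma_b>0\}.$$
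This is constant on each class, which proves (a).

A negative eigenvalue of the Hessian occurs either on $(\ker\mathrm d\pi)^\perp$ or as some $\gamma_a<0$. In both cases $J_z$ has a positive eigenvalue, which proves (b).

If $H_0\succ0$, all eigenvalues on the quotient are negative. Every generalized eigenvector with nonnegative eigenvalue then lies in $\mathcal T$, where $J_z$ is diagonalizable. This proves (d). Together with the null directions found in Section D.2, it also proves (c). ∎

## E PROOF OF THEOREM 5.3

Let $a_i$ be the $i$-th column of $A$. Its update is
$$a_i'=(1-h(D_i+\lambda))a_i+h\,g_i(\mathbf x-A\mathbf g).\tag{16}$$
For (a) and (b), choose a variable $i$ that is not collapsed on the limiting orbit. Choose $t_0$ so that the ODE stays close to this orbit after time $t_0$. Near the orbit, the variance of $g_i$ is bounded below.

**(a)** At a minimizer, $a_i^\top(\mathbf x-A\mathbf g)=\beta g_i$. By (16), the increment of $Q_{ii}$ there is $2\beta hg_i^2$, plus a constant, plus a term that is $O(h\tau)$ in $L^4$. For small $\epsilon$, the martingale increments of $Q_{ii}$ near the orbit therefore have conditional variance at least $ch^2$ and fourth moment at most $Ch^4$.

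Consider a window $[t_0,t_0+s]$ with fixed $s\le1$, and stop on leaving this neighborhood. Stopping has exponentially small probability. By Burkholder's and Hölder's inequalities, the martingale over the window has $L^1$ norm at least $c\sqrt{s/N}$.

Both $Q_{ii}$ and its drift are $\mathcal O$-invariant and locally Lipschitz. By Theorem 4.2, the accumulated drift differs from that of the ODE by at most $Cs/\sqrt N+O(1/N)$ in $L^1$. For small $s$, the martingale dominates. The expected error is thus at least $c/\sqrt N$ at one endpoint of the window.

**(b)** The component of $\mathbf x$ orthogonal to the columns of $U$ and $\Theta$ is independent of $g_i$. Its norm is at least $\sqrt{\eta N}/2$ with probability at least $1/2$. Also, $|g_i|\ge C\sqrt N/\tau$ with probability at least $e^{-C'N}$. For large $C$, these two events and (16) give $|a_i'|\ge|a_i|+1$.

Each step taken near the orbit therefore leaves its neighborhood with conditional probability at least $e^{-C'N}/2$. The chain leaves within $e^{2C'N}$ steps with probability tending to one.

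**(c)** Choose $i$ such that the $i$-th column of $B^0$ is nonzero. Superscripts below denote steps. The number $D_i^1$ is deterministic and positive, so $D_i^2$ is a polynomial in $\mathbf x^0$. It is positive at $\mathbf x^0=0$. By (16), $Q_{ii}^1$ is unbounded, so $D_i^2$ also takes negative values.

Consequently, $D_i^2$ has a zero on each member of an open family of parallel segments. It is Lipschitz on these segments, so Fubini's theorem gives $\mathbb E|1/D_i^2|=\infty$. Finally,
$$D_i^3=D_i^2-\tfrac h2(Q_{ii}^2+\beta)+\frac{h\beta}{2D_i^2}.$$
All terms except the last are polynomials in Gaussian variables and are integrable. Hence $\mathbb E|D_i^3|=\infty$. ∎
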